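# ON THE ATTAINABLE ACCURACY OF SLOWLY CONVERGENT MATRIX SPLITTING ITERATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normwise residual bound of Bai and Rozložník for an inexact splitting iteration requires the iteration matrix F to be a contraction, and it contains the factor 1/(1 − ‖F‖). We prove bounds for every convergent splitting that are governed instead by the Ritt constant K of F. If the scaled inner tolerance t is at most 1/(4nK + 2), the worst-case amplification of local errors lies between K − 1 and 4nK, however slow the convergence. For normal iteration matrices with Ritt constant at most K₀ > 1, and for fixed 0 < t < 1/K₀, we determine the exact worst-case order of the amplification. It is a power of ‖(I − F)⁻¹‖ with an explicit exponent, close to (tK₀)²/8 when tK₀ is small. This order is attained in round-to-nearest arithmetic of sufficiently high precision, with inner errors chosen adversarially within the tolerance. We also show that Gauss–Seidel, and SOR with a fixed parameter in (0, 2), are normwise backward stable for all Hermitian positive definite matrices that are numerically nonsingular after diagonal scaling.

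**Key words.** matrix splitting, inexact inner solves, attainable accuracy, backward error, Ritt condition

**AMS subject classifications.** 65F10, 65G50, 47A10

## 1. Introduction

Let x be the solution of

$$Ax=b,\qquad A\in\mathbb C^{n,n}\ \text{nonsingular},\qquad 0\ne b\in\mathbb C^n. \tag{1.1}$$

A splitting $A=M-N$ with nonsingular $M$ defines a stationary iteration. It can be run as the *direct-splitting scheme* $Mx_{k+1}=Nx_k+b$ or as the *residual-updating scheme* $x_{k+1}=x_k+M^{-1}(b-Ax_k)$. In exact arithmetic each step multiplies the residual by $F=NM^{-1}$. We ask how small the residual becomes when the unit roundoff is $u$ and the systems with $M$ are solved with normwise backward error $\tau$.

Bai and Rozložník [3] showed that the limiting residual of the second scheme is proportional to $u$ rather than to $\tau$. Put $t=\tau\kappa(M)$. Apart from a term of order $u$ in the denominator, their Theorem 2.4 multiplies the local rounding errors by

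$$\Lambda_0=\frac{\|I-F\|}{1-\|F\|-t\,(1-\|F\|+\|I-F\|)} \tag{1.2}$$

and by a growth factor of the iterates. The denominator must be positive. For slow iterations this is restrictive. If $M=I$ and $A$ is Hermitian positive definite with $\|A\|=1$, it requires $\tau<1/\kappa(A)$ and gives $\Lambda_0\ge\kappa(A)$.

For inner solves at working accuracy, Woźniakowski [14] analyzed the classical methods on positive definite matrices with Property A and obtained a small residual for Gauss–Seidel. Higham and Knight [9] (see also [8, Chapter 17]) observed that real eigenvalues of $F$ near 1 need not harm the residual. Their estimate involves the condition number of an eigenvector basis.

Among recent analyses, Ge, Vieublé, and Zhang [7] prove step-by-step inequalities for mixed precision alternating-direction methods, and leave the asymptotic contraction factor as a conjecture. Lindquist et al. [12] bound the forward error when $\|M^{-1}N\|_\infty<1$. Yamazaki and Szyld [15] use backward stability of the stationary iteration as an ingredient in their study of refinement. Dereziński, Nakatsukasa, and Rebrova [6] obtain condition-independent backward error rates for Richardson's method on semidefinite systems in exact arithmetic.

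Our bounds use the two quantities

$$K=\max_{|\xi|=1}|1-\xi|\,\|(I-\xi F)^{-1}\|,\qquad T=\|(I-F)^{-1}\|=\|MA^{-1}\|. \tag{1.3}$$

The first is the constant in Ritt's resolvent condition; see [13]. In the example above, $K\le2$ and $T=\kappa(A)$. We replace $\Lambda_0$ by a factor $\Lambda$, never larger than $\Lambda_0$ when (1.2) applies, and prove the following for convergent splittings.

* The factor $\Lambda$ is finite exactly when $tK<1$. If $t\le1/(4nK+2)$, then $K-1\le\Lambda\le4nK$.
* Fix $K_0>1$ and $0<t<1/K_0$. Over normal $F$ of all dimensions with $K\le K_0$ and $T\le T_0$, the supremum of $\Lambda$ has the exact order $T_0^{\nu(tK_0)/2}$ as $T_0\to\infty$, where

$$\nu(\sigma)=\frac{1-\sqrt{1-\sigma^2}}{1+\sqrt{1-\sigma^2}}. \tag{1.4}$$

Several tools come from elsewhere. The threshold $tK<1$ is an instance of the small-gain and stability-radius principle of control theory [10]. The Hankel argument behind the bound $2nK$ is that of Boyd and Doyle [4]. Power weights in time are familiar from maximal regularity [2], and their use to find a critical exponent is in the spirit of Koshelev [11].

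Section 2 treats arbitrary convergent splittings. Section 3 establishes the exponent (1.4). Section 4 applies the results to particular methods, and section 5 discusses their limits.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\kappa$ for the condition number, $\rho$ for the spectral radius, and $W(F)$ for the numerical range. For a sequence, $\|y\|_2^2=\sum_j\|y_j\|^2$. Computed quantities carry hats, and $r_k=b-A\hat x_k$. As in [3], $\mathcal O(u)$ means $u$ times a low-degree polynomial in $n$. Overflow and underflow are excluded. We assume $\rho(F)<1$ throughout. Then $T>1/2$, and $K\ge1$ by the maximum principle.

## 2. Arbitrary convergent splittings

For the residual-updating scheme we use the model [3, (2.33)–(2.35)], with $\tau\le1$:

$$\begin{aligned}
\hat r_k&=r_k+\Delta r_k,&\|\Delta r_k\|&\le\mathcal O(u)(\|b\|+\|A\|\|\hat x_k\|),\\
(M+\Delta M_k)\hat z_k&=\hat r_k,&\|\Delta M_k\|&\le\tau\|M\|,\\
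\hat x_{k+1}&=\hat x_k+\hat z_k+\Delta x_k,&\|\Delta x_k\|&\le u(\|\hat x_k\|+\|\hat z_k\|).
\end{aligned}\tag{2.1}$$

The last line gives $(1-u)\|\Delta x_k\|\le u(2\|\hat x_k\|+\|\hat x_{k+1}\|)$. With $s_k=\Delta r_k+(M+\Delta M_k)\Delta x_k$, we obtain

$$\begin{gathered}(M+\Delta M_k)(\hat x_{k+1}-\hat x_k)=r_k+s_k,\\ \|\Delta M_kM^{-1}\|\le t,\qquad \|s_k\|\le\varepsilon\max\{\|x\|,\|\hat x_k\|,\|\hat x_{k+1}\|\},\end{gathered}\tag{2.2}$$

where $t=\tau\kappa(M)$ and $\varepsilon=\mathcal O(u)(\|A\|+\|M\|)>0$. Our upper bounds use only (2.2). They also cover the direct-splitting model [3, (2.5), (2.17)], which satisfies (2.2) with $t=0$ and $\varepsilon=\tau\|M\|+\mathcal O(u)(\|A\|+\|M\|)$.

### 2.1. Bounds for the error and the residual

The vectors $e_k=M(\hat x_k-x)$ satisfy

$$r_k=-(I-F)e_k,\qquad \|e_{k+1}-Fe_k\|\le t\|e_{k+1}-e_k\|+\|s_k\|. \tag{2.3}$$

It is convenient to count time backwards from the current step. For a sequence $(y_j)_{j\ge0}$ in $\mathbb C^n$, put

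$$d_j=y_j-y_{j+1},\qquad f_j=y_j-Fy_{j+1}.$$

We call $y$ a *history* if it is bounded and $\|f_j\|\le t\|d_j\|+1$ for all $j$. The *amplification factor* is

$$\Lambda=\Lambda(F,t)=\sup\{\|(I-F)y_0\|:\ y\text{ is a history}\}.$$

We write $L=K+1$ and, when $tK<1$,

$$P=\frac{L}{1-tK},\qquad \Phi=6\|M^{-1}\|\,TP^{3/2}.$$

**Theorem 2.1.** *Assume (2.2) and $tK<1$, and let $X=\max\{\|x\|,\limsup_k\|\hat x_k\|\}$. If $X<\infty$, then*

$$\limsup_{k\to\infty}\|\hat x_k-x\|\le\Phi\varepsilon X,\qquad \limsup_{k\to\infty}\|r_k\|\le\Lambda\varepsilon X, \tag{2.4}$$

$$\limsup_{m\to\infty}\Big(\frac1m\sum_{k=0}^{m}\|r_k\|^2\Big)^{1/2}\le P\varepsilon X. \tag{2.5}$$

*If $\varepsilon\Phi\le1/2$, then $X\le2\|x\|$ for every initial vector.*

*Proof.* Let $R(\xi)=(I-\xi F)^{-1}$ and $h(\xi)=(I-F)R(\xi)=\sum_ih_i\xi^i$, where $h_i=(I-F)F^i$. Since $(1-\xi)R(\xi)=I-\xi h(\xi)$, on the unit circle we have

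$$\|h(\xi)\|\le L,\qquad \|R(\xi)\|\le L\min\{T,|1-\xi|^{-1}\}. \tag{2.6}$$

Every bounded sequence satisfies $y_j=\sum_iF^if_{j+i}$ and $d_j=f_j-(I-F)y_{j+1}$. For square-summable $y$, Parseval's identity therefore gives

$$\|d\|_2\le K\|f\|_2,\qquad\|(I-F)y\|_2\le L\|f\|_2,\qquad\|y\|_2\le TL\|f\|_2. \tag{2.7}$$

Let $y$ be a history and put $\tilde y_j=\beta^jy_j$ with $0<\beta<1$. The associated sequences are

$$\tilde d_j=\beta^{j+1}d_j+(1-\beta)\tilde y_j,\qquad \tilde f_j=\beta^{j+1}f_j+(1-\beta)\tilde y_j.$$

As $t<1$, it follows that

$$\|\tilde f_j\|\le t\|\tilde d_j\|+\beta^{j+1}+2(1-\beta)\|\tilde y_j\|. \tag{2.8}$$

Choose $1-\beta=1/(4TP)$. Then (2.7) and (2.8) yield $\frac12(1-tK)\|\tilde f\|_2\le(4TP)^{1/2}$. Hence

$$\|y_0\|^2=\sum_j(\|\tilde y_j\|^2-\|\tilde y_{j+1}\|^2)\le2\|\tilde y\|_2\|\tilde d\|_2\le2TL^2\|\tilde f\|_2^2\le32T^2P^3.$$

A shifted history is again a history, so

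$$\|y_j\|\le6TP^{3/2}\qquad(j\ge0). \tag{2.9}$$

Suppose $X<\infty$. By diagonal extraction, any sequence of indices $k_i\to\infty$ has a subsequence along which $e_{k_i-j}/(\varepsilon X)$ converges for every $j$. By (2.3) the limit is a history. Now (2.9) and the definition of $\Lambda$ give (2.4).

Next apply (2.7) to $y=(e_m,\dots,e_0,0,0,\dots)$. Together with (2.3), it gives

$$\Big(\sum_{k\le m}\|r_k\|^2\Big)^{1/2}\le P\Big(\|e_0\|+\Big(\sum_{k<m}\|s_k\|^2\Big)^{1/2}\Big),$$

which proves (2.5).

Finally, let $\varepsilon\Phi\le1/2$. If the iterates were unbounded, we could choose $k_i$ with $\|e_{k_i}\|=\max_{k\le k_i}\|e_k\|\to\infty$. For $k<k_i$ we have $\|s_k\|\le\varepsilon(\|x\|+\|M^{-1}\|\|e_{k_i}\|)$. A subsequential limit of $e_{k_i-j}/(\varepsilon\|M^{-1}\|\|e_{k_i}\|)$ is then a history with $\|y_0\|=1/(\varepsilon\|M^{-1}\|)$. This contradicts (2.9). Thus $X<\infty$, and (2.4) gives $X\le\|x\|+X/2$. ∎

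The condition $\varepsilon\Phi\le1/2$ says that the relative forward error bound is small. Under it, no growth factor remains. The constant in (2.5) involves neither $n$ nor the convergence rate, so a stopping test at any level above $P\varepsilon X$ is eventually met by the true residual. To control *every* late residual we must estimate $\Lambda$.

### 2.2. Bounds for the amplification factor

**Theorem 2.2.** *Let*

$$\Gamma=\min\Big\{2nK,\ \ L^{3/2}\big(2+\ln(LT)\big),\ \ \frac{\|I-F\|}{1-\|F\|}\Big\},$$

*where the last entry is omitted if $\|F\|\ge1$. If $t(1+\Gamma)<1$, then $tK<1$ and*

$$\Lambda\le\frac{\Gamma}{1-t(1+\Gamma)}. \tag{2.10}$$

*Moreover, $(K-1)/(1-tK)\le\Lambda<\infty$ if $tK<1$, and $\Lambda=\infty$ if $tK\ge1$.*

*Proof.* Put $\Gamma_0=\max_{\|v\|=1}\sum_i\|v^*h_i\|$, so that $K\le1+\Gamma_0$. For a history with $a=\sup_j\|f_j\|$ we have $\|(I-F)y_j\|\le\Gamma_0a$ and $\|d_j\|\le(1+\Gamma_0)a$. Thus $a\le t(1+\Gamma_0)a+1$. To prove (2.10) it suffices to show $\Gamma_0\le\Gamma$. The third entry follows from the geometric series. For the other two, fix a unit vector $v$.

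The block Hankel matrix $(v^*h_{i+j})_{i,j\ge0}$ factors through $\mathbb C^n$, so its rank is at most $n$. Up to sign and ordering, it is a submatrix of the Laurent matrix with symbol $v^*(1-\xi)R(\xi)$. Its norm is therefore at most $K$, and its trace norm at most $nK$. The sum of the block norms along any diagonal is bounded by the trace norm. The main diagonal and the first superdiagonal together give $\sum_i\|v^*h_i\|\le2nK$.

Next, let $a_m=\|v^*h_{m-1}\|$ for $m\ge1$. We have $\sum_i(i+1)h_i\xi^i=h(\xi)R(\xi)$ and $|1-e^{\mathrm i\phi}|\ge2|\phi|/\pi$ for $|\phi|\le\pi$. Parseval's identity and (2.6) give

$$\sum_m ma_m^2\le\frac{L^3}{\pi}\int_0^\pi\min\Big\{T,\frac{\pi}{2\phi}\Big\}\,d\phi=\frac{L^3}{2}\big(1+\ln(2T)\big),$$

$$\sum_m m^2a_m^2\le\frac{L^4}{\pi}\int_0^\pi\min\Big\{T,\frac{\pi}{2\phi}\Big\}^2d\phi\le L^4T.$$

Apply the Cauchy–Schwarz inequality with weights $m+m^2/(LT)$. Since $L\ge2$ and $LT\ge1$,

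$$\Big(\sum_m a_m\Big)^2\le\big(1+\ln(1+LT)\big)\,L^3\,\frac{3+\ln(2T)}{2}\le L^3\big(2+\ln(LT)\big)^2.$$

Finiteness for $tK<1$ follows from (2.9). For the lower bound, choose $|\xi|=1$ and $\|v\|=1$ with $\|(1-\xi)R(\xi)v\|=K$. The sequence $y_j=a\xi^jR(\xi)v$, $a>0$, has $\|f_j\|=a$ and $\|d_j\|=aK$. It is a history whenever $a(1-tK)\le1$. Finally, $\|(I-F)y_0\|=\|f_0-d_0\|$ is a positive multiple of $a$ and is at least $a(K-1)$. ∎

The third entry of $\Gamma$ turns (2.10) into exactly (1.2). Hence Theorems 2.1 and 2.2 contain the residual bound of [3, Theorem 2.4] in the usual case $\|M\|=O(\|A\|)$. The first entry gives

$$K-1\le\Lambda\le4nK\qquad\text{for }t\le\frac1{4nK+2},$$

with no assumption on $\|F\|$ or on the eigenvectors.

The last sequence in the proof has residuals of constant norm. After scaling, it can be run forwards in (2.2) with rank-one matrices $\Delta M_k$. So, as $\varepsilon\to0$, the constant $(K+1)/(1-tK)$ in (2.5) cannot be reduced below $(K-1)/(1-tK)$ under that model.

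## 3. The exact effect of the inner tolerance

We now consider tolerances that do not decrease with $n$ or $T$. For $|g|<1$ let

$$\varphi_g(z)=\frac{1-z}{1-gz},\qquad K_g=\frac{2|1-g|}{1-|g|^2}.$$

Direct calculation shows that

$$\varphi_g=\frac{1-\bar g}{1-|g|^2}\,(1-b_g),\qquad b_g(z)=\frac{1-g}{1-\bar g}\cdot\frac{z-\bar g}{1-gz}. \tag{3.1}$$

Since $b_g$ is an automorphism of the unit disk, $\max_{|z|=1}|\varphi_g(z)|=K_g$. For normal $F$, the constant $K$ is thus the largest $K_g$ over the spectrum.

In this section $F$ is either normal or has $W(F)$ inside the open unit disk. The second case includes every $F$ with $\|F\|<1$. Define

$$K_*=\begin{cases}K,&F\text{ normal},\\(1+\sqrt2)\max_{g\in W(F)}K_g,&\text{otherwise}.\end{cases}$$

We use the theorem of Crouzeix and Palencia [5]: every matrix polynomial satisfies

$$\Big\|\sum_iC_i\otimes F^i\Big\|\le(1+\sqrt2)\max_{g\in W(F)}\Big\|\sum_iC_ig^i\Big\|. \tag{3.2}$$

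Applied to the Taylor polynomials of $g\mapsto\varphi_g(\xi)$, it shows that $K\le K_*$.

### 3.1. Upper bounds

For $0<\nu\le1$ define $w_j=w_j(\nu)$ by $\sum_jw_jz^j=(1-z)^{-\nu}$. Then $w_0=1$ and $jw_j=(j-1+\nu)w_{j-1}$. Also $w_j/j^{\nu-1}$ has a positive limit.

**Lemma 3.1.** *Every square-summable sequence $y$ satisfies*

$$\sum_jw_j\|d_j\|^2\le m_\nu^2\sum_jw_j\|f_j\|^2,\qquad m_\nu=K_*\frac{1+\nu}{2\sqrt\nu}.$$

*Proof.* We begin with the scalar case $F=0$. The positive numbers $p_j=(\nu^2+(1+\nu)j)\nu^j$ satisfy $p_j+p_{j+1}=(1+\nu)^2(j+\nu)\nu^j$. Hence, with the second term absent for $j=0$,

$$w_j(p_j+p_{j+1})+w_{j-1}(p_{j-1}+p_j)=\frac{(1+\nu)^2}{\nu}\,w_jp_j.$$

By Cauchy–Schwarz, $|y_j-y_{j+1}|^2\le(p_j+p_{j+1})(|y_j|^2/p_j+|y_{j+1}|^2/p_{j+1})$. Multiplying by $w_j$ and summing gives

$$\sum_jw_j|y_j-y_{j+1}|^2\le\frac{(1+\nu)^2}{\nu}\sum_jw_j|y_j|^2. \tag{3.3}$$

Let $\mathcal H$ be the space of series $\sum c_jz^j$ with finite squared norm $\sum|c_j|^2/w_j$. Its reproducing kernel is $(1-\bar az)^{-\nu}$. Multiplication by $\varphi=\sum c_iz^i$ on $\mathcal H$ is the transpose of the map $f\mapsto(\sum_ic_if_{j+i})_j$ on $\ell^2(w)$, so the two have the same norm. By the standard multiplier criterion [1, Chapter 2], this norm is at most $m$ exactly when the kernel

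$$\big(m^2-\varphi(z)\overline{\varphi(a)}\big)(1-\bar az)^{-\nu}$$

is positive semidefinite. This property is preserved when $\varphi$ is replaced by $\varphi\circ b_g$, because

$$1-\overline{b_g(a)}\,b_g(z)=\frac{(1-|g|^2)(1-\bar az)}{(1-gz)\,\overline{(1-ga)}}.$$

By (3.3) the multiplier $1-z$ has norm at most $(1+\nu)/\sqrt\nu$. By (3.1), $\varphi_g$ therefore has norm at most $K_g(1+\nu)/(2\sqrt\nu)$.

Now suppose $y_j=0$ for $j\ge p$. Let $Z$ be the nilpotent shift $(Zy)_j=y_{j+1}$ on such scalar sequences, with the weighted inner product. For vector sequences, the map $f\mapsto d$ is $\sum_{i<p}(I-Z)Z^i\otimes F^i$. This is the value at $F$ of the matrix polynomial $g\mapsto\varphi_g(Z)$, whose norm we have just bounded. The claim follows by unitary diagonalization if $F$ is normal, and from (3.2) otherwise. Truncation extends it to square-summable $y$, since $w_j\le1$. ∎

**Theorem 3.2.** *Let $F$ be normal, or let $W(F)$ lie in the open unit disk. Suppose $\sigma=tK_*<1$ and put $S=12TP^{3/2}$.*

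(a) *If $\sigma\sqrt{\ln S}\le1$, then $\Lambda\le\frac52K_*\sqrt{\ln S}$.*

(b) *If $\sigma>0$, then $\Lambda\le C(\sigma)K_*S^{\nu(\sigma)/2}$, where $C(\sigma)$ depends only on $\sigma$.*

*Both statements remain valid if $K_*$ and $S$ are replaced by larger numbers, provided that $\sigma=tK_*$ stays below 1.*

*Proof.* Note that $S>16.9$. Let $y$ be a history and take $\beta=S/(S+1)$ in (2.8). By (2.9),

$$\|\tilde f_j\|\le t\|\tilde d_j\|+\delta_j,\qquad\delta_j=2\beta^{j+1}.$$

Write $|a|_\nu^2=\sum_{j\ge0}w_{j+1}(\nu)\|a_j\|^2$. Since $1-\beta^2\ge1/S$, we have $|\delta|_\nu^2\le4(S^\nu-1)$. Lemma 3.1, applied to $(F\tilde y_0,\tilde y_0,\tilde y_1,\dots)$, gives

$$\|(I-F)y_0\|^2\le\sum_{j\ge0}w_{j+1}(\nu)\Big[m_\nu^2\big(t\|\tilde d_j\|+\delta_j\big)^2-\|\tilde d_j\|^2\Big]. \tag{3.4}$$

If $tm_\nu<1$, the bracket is at most $m_\nu^2\delta_j^2/(1-t^2m_\nu^2)$. Thus

$$\Lambda\le2m_\nu\Big(\frac{S^\nu-1}{1-t^2m_\nu^2}\Big)^{1/2}. \tag{3.5}$$

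For (a), take $\nu=1/\ln S$. Then $m_\nu\le0.68K_*\sqrt{\ln S}$ and $tm_\nu\le0.68$, and (3.5) gives the claim.

For (b), take $\nu=\nu(\sigma)$. Then $\sigma=2\sqrt\nu/(1+\nu)$, so $tm_\nu=1$ and (3.4) becomes

$$\|(I-F)y_0\|^2\le2m_\nu\sum_jw_{j+1}(\nu)\,\delta_j\|\tilde d_j\|+m_\nu^2|\delta|_\nu^2. \tag{3.6}$$

Below, $C$ denotes constants depending only on $\sigma$. Put $\mu=2\nu/(1+\nu)\in(\nu,1)$ and $\mu'=2\nu-\mu>0$. Then $tm_\mu<1$, and (3.4) with parameter $\mu$ gives $|\tilde d|_\mu\le m_\mu(t|\tilde d|_\mu+|\delta|_\mu)$. Hence $|\tilde d|_\mu\le CK_*S^{\mu/2}$.

The asymptotics of the weights give $w_j(\nu)^2\le Cw_j(\mu)w_j(\mu')$. So the sum in (3.6) is at most $C|\tilde d|_\mu|\delta|_{\mu'}\le CK_*S^\nu$, and the right side of (3.6) is at most $CK_*^2S^\nu$. The argument uses $K_*$ and $S/2$ only as upper bounds in Lemma 3.1 and (2.9), which proves the last assertion. ∎

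The order $\sqrt{\ln T}$ in (a) is attained already for $t=0$. Take $F=\operatorname{diag}(1-4^{-i})_{i=1}^n$, for which $K\le8/7$ and $T=4^n$. Let $f_j$ be the $i$th unit vector for $4^{i-1}\le j<4^i$, and zero for all other $j$. With $\lambda=4^{-i}$, the $i$th entry of $(I-F)y_0$ is

$$(1-\lambda)^{1/(4\lambda)}-(1-\lambda)^{1/\lambda}\ge\tfrac34-e^{-1}>\tfrac13.$$

Therefore $\Lambda(F,0)\ge\frac13\sqrt{\log_4T}$.

### 3.2. A matching lower bound

The next theorem shows that (b) has the right order. In its second part the rounding errors are those of ordinary arithmetic, and only the inner solutions are chosen adversarially.

**Theorem 3.3.** *Fix $K_0>1$ and $0<t<1/K_0$, and let $\nu=\nu(tK_0)$. There are $c,C>0$, depending only on $K_0$ and $t$, such that the following hold for all sufficiently large $T_0$.*

(a) *Some complex diagonal $F$ of order at most $C\ln^2T_0$ has $\rho(F)<1$, $K\le K_0$, $T\le T_0$, and $\Lambda(F,t)\ge cT_0^{\nu/2}$.*

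(b) *Consider binary round-to-nearest arithmetic with $u$ sufficiently small in terms of $K_0,t,T_0$. There is a diagonal floating-point system, with $M=I$ and the same bounds on $n,\rho(F),K,T$, and a run of the residual-updating scheme with inner backward errors at most $\tau=t$, such that*

$$\limsup_{k\to\infty}\frac{\|r_k\|}{\|A\|\|\hat x_k\|+\|b\|}\ge c\,u\,T_0^{\nu/2}.$$

*Proof.* We construct a scalar profile, superpose rescaled copies of it, and then reproduce the result in floating-point arithmetic.

*Step 1: the profile.* Put

$$\chi=\frac{1+\nu}{2}\Big(1-\mathrm i\sqrt{K_0^2-1}\Big),\quad\zeta=\frac{1-\bar\chi}{1-\nu},\quad\gamma=\frac{\zeta(1-\chi)}{\chi},\quad\eta=-\frac{1-\chi}{1-\bar\chi}.$$

Then $\operatorname{Re}\zeta=1/2$, $|\eta|=1$, and $t|\chi|=\sqrt\nu$. Since $\gamma$ is a positive multiple of $\bar\chi$, we also have $|\gamma|=K_0\operatorname{Re}\gamma$ and $\operatorname{Im}\gamma\ne0$. Define

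$$Y(s)=\gamma^{-1}\big[(1-\chi)(s-\nu)+(\nu-\chi)\eta\big]e^{-\zeta s}.$$

Using $(1-\nu)\zeta\eta=-(1-\chi)$, we find

$$-Y'=\chi(s-\nu+\eta)e^{-\zeta s},\qquad\gamma Y-Y'=(s-\nu+\nu\eta)e^{-\zeta s}.$$

Hence

$$\Psi(s):=t^2|Y'|^2-|\gamma Y-Y'|^2=(1-\nu)\big(\nu-(s-\nu)^2\big)e^{-s}.$$

The mean and variance of the gamma distribution give

$$\int_0^\infty\Psi(s)s^{\nu-1}ds=0,\qquad\int_0^\infty\Psi(s)s^\nu ds=-c_0, \tag{3.7}$$

where $c_0=2(1-\nu)\int_0^\infty s^\nu e^{-s}ds>0$.

*Step 2: superposition.* Let $g=g(\lambda)=1-\lambda(\gamma+a\lambda)$ with $a=|\gamma|^4/(\operatorname{Im}\gamma)^2$. As $\lambda\downarrow0$,

$$\frac{1-|g|^2}{|1-g|}=\frac{2\operatorname{Re}(\gamma+a\lambda)}{|\gamma+a\lambda|}-\lambda|\gamma+a\lambda|=\frac2{K_0}+|\gamma|\lambda+O(\lambda^2).$$

So $|g|<1$ and $K_g<K_0$ for $0<\lambda\le\lambda_0$, if $\lambda_0\le1$ is small enough. Set

$$y_j(\lambda)=Y(\lambda j)/\lambda,\qquad\psi_j(\lambda)=t^2|y_j-y_{j+1}|^2-|y_j-gy_{j+1}|^2.$$

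Both differences have the form $(\alpha_0(\lambda)+\alpha_1(\lambda)\lambda j)e^{-\zeta\lambda j}$, with entire coefficients independent of $j$. At $\lambda=0$ the coefficients are those of $-Y'$ and $\gamma Y-Y'$, respectively. Consequently, for $0<\lambda\le1$,

$$\psi_j(\lambda)=\sum_{l=0}^2q_l(\lambda)(\lambda j)^le^{-\lambda j},\qquad|\psi_j(\lambda)-\Psi(\lambda j)|\le C_1\lambda(1+\lambda j)^2e^{-\lambda j}, \tag{3.8}$$

where the real functions $q_l$ are smooth on $[0,1]$.

Let $d\pi=\lambda^{\nu-1}(1-\lambda/\lambda_0)\,d\lambda$ on $(0,\lambda_0]$. By (3.7), the integral of $\Psi(\lambda j)$ against this density over the whole half-line is $c_0\lambda_0^{-1}j^{-\nu-1}$. The part beyond $\lambda_0$ is exponentially small in $j$. Thus (3.8) gives

$$\int_0^{\lambda_0}\psi_j\,d\pi\ge(c_0/\lambda_0-C_2)\,j^{-\nu-1}-O(e^{-\lambda_0j/2}),$$

with $C_2$ independent of $\lambda_0$. Fix $\lambda_0$ so small that also $c_0/\lambda_0>C_2$. Then fix $J\ge1$ such that the integral is nonnegative for all $j\ge J$.

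Let $\lambda_1=2/(|\gamma|T_0)$, so that $|1-g|\ge2/T_0$ on $[\lambda_1,\lambda_0]$. The $\psi_j$ are uniformly bounded, and $(1-g)y_J=(\gamma+a\lambda)Y(\lambda J)$ has at most one positive zero. For large $T_0$ we therefore have

$$\int_{\lambda_1}^{\lambda_0}\psi_j\,d\pi\ge-CT_0^{-\nu}\quad(j\ge J),\qquad\int_{\lambda_1}^{\lambda_0}|(1-g)y_J|^2d\pi\ge c. \tag{3.9}$$

*Step 3: finite dimension.* Divide $[\lambda_1,\lambda_0]$ into $O(\ln T_0)$ intervals, each contained in some $[\ell,2\ell]$. The functions $(zj)^le^{-zj}$, $l\le2$, are bounded by an absolute constant on the disk $|z-3\ell/2|\le\ell$. Their Taylor polynomials of degree $p=\lceil\log_2T_0\rceil$ thus have error $O(1/T_0)$ on $[\ell,2\ell]$, uniformly in $j$.

On each interval, Carathéodory's theorem provides a positive measure with $O(p)$ atoms that has the same integrals as $\pi$ for the functions

$$1,\qquad|(1-g)y_J|^2,\qquad q_l(\lambda)\lambda^i\quad(l\le2,\ i\le p).$$

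By (3.8), the inequalities (3.9) persist for the sum of these measures, with a larger $C$.

Let its atoms be $\lambda^{(i)}$, with masses $\pi_i$. Take $F_0=\operatorname{diag}(g(\lambda^{(i)}))$, and let the vector $y_j$ have entries $\sqrt{\pi_i}\,y_j(\lambda^{(i)})$. After multiplication by a suitable constant times $T_0^{\nu/2}$, these vectors satisfy $y_j\to0$ and

$$\|f_j\|^2\le t^2\big(\|d_j\|^2+\tfrac12\big)\quad(j\ge J),\qquad\|(I-F_0)y_J\|\ge cT_0^{\nu/2}. \tag{3.10}$$

Hence $(y_{J+j})_{j\ge0}$ is a history for $F_0$, which proves (a).

*Step 4: floating-point realization.* Let $(v_k)_{k\ge0}$ repeat the block

$$0,\ y_m,\ y_{m-1},\ \dots,\ y_J,\ F_0y_J,\ \dots,\ F_0^my_J.$$

For a sufficiently large fixed $m$, (3.10) implies

$$\|v_{k+1}-F_0v_k\|^2<t^2\big(1+\|v_{k+1}-v_k\|^2\big)\qquad(k\ge0). \tag{3.11}$$

Fix a power of two $\alpha\le1/4$ with $2/(2-\alpha)\le K_0$, and assume $T_0\ge1/\alpha$. Put $\delta=2\alpha u$ and

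$$A=\operatorname{diag}\big(\alpha,\mathrm{fl}(I-F_0)\big),\qquad b=\big(\alpha(1+2u),\,0\big),\qquad\hat x_0=(1,0).$$

For small $u$ the bounds on $\rho(F)$, $K$, and $T$ hold, because they are strict for $F_0$.

Write $\hat x_k'$ for the trailing block of $\hat x_k$, and let the inner solver return

$$\hat z_k=\big(\delta,\ \mathrm{fl}(\delta v_{k+1}-\hat x_k')\big).$$

Since $\mathrm{fl}(1+\delta)=1$, the first entry of $\hat x_k$ stays equal to 1. The first entry of $\hat r_k$ is then exactly $\delta$. Moreover,

$$\|\hat x_{k+1}'-\delta v_{k+1}\|\le3u\big(\delta\|v_{k+1}\|+\|\hat x_k'\|\big).$$

By induction, $\hat x_k'/\delta=v_k+o(1)$ as $u\to0$, uniformly in $k$. It follows that

$$\hat r_k/\delta=\big(1,-(I-F_0)v_k\big)+o(1),\qquad\hat z_k/\delta=\big(1,\,v_{k+1}-v_k\big)+o(1).$$

By (3.11) and periodicity, $\|\hat r_k-\hat z_k\|\le t\|\hat z_k\|$ for all $k$ once $u$ is small. So $\Delta M_k=(\hat r_k-\hat z_k)\hat z_k^*/\|\hat z_k\|^2$ satisfies (2.1) with $\tau=t$.

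Whenever $v_k=y_J$, we have $\|r_k\|\ge\delta(cT_0^{\nu/2}-o(1))$, while $\|A\|\|\hat x_k\|+\|b\|\le3$. This proves (b). ∎

Theorems 3.2(b) and 3.3(a) together give the exact order stated in section 1. Since $n=O(\ln^2T_0)$, the factor $T_0^{\nu/2}$ cannot be absorbed into the polynomial in $\mathcal O(u)$. A fixed inner tolerance therefore does affect the worst-case backward error. The effect is mild: the exponent is about $0.0013$ for $tK_0=0.1$ and about $0.036$ for $tK_0=0.5$.

## 4. Applications

### 4.1. Positive definite systems

The classical Householder–John convergence condition also bounds $K$, independently of $\kappa(A)$.

**Lemma 4.1.** *Let $A$ and $Q=M+M^*-A$ be Hermitian positive definite. Then $\rho(F)<1$, $\|M^{-1}\|\le2\|Q^{-1}\|$, and $K\le2\|M\|\|Q^{-1}\|$.*

*Proof.* For $|\xi|\le1$ with $\xi\ne1$, we have $\operatorname{Re}\frac{\xi}{1-\xi}\ge-\frac12$. The Hermitian part of $B_\xi=M+\frac{\xi}{1-\xi}A$ is therefore at least $Q/2$, so $\|B_\xi^{-1}\|\le2\|Q^{-1}\|$. The claims follow from $I-\xi F=(1-\xi)B_\xi M^{-1}$, from $B_0=M$, and from the nonsingularity of $I-F$. ∎

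Write $A=D+E+E^*$, with $D$ diagonal and $E$ strictly lower triangular. The SOR method uses $M=D/\omega+E$. Suppose the triangular systems are solved by substitution. The standard componentwise estimates [3, (2.5)–(2.6), (2.24)–(2.26)] then show that both schemes satisfy

$$M(\hat x_{k+1}-\hat x_k)=r_k+s_k,\qquad|s_k|\le\mathcal O(u)(|M|+|A|)(|x|+|\hat x_k|+|\hat x_{k+1}|). \tag{4.1}$$

**Theorem 4.2.** *Let $A$ be Hermitian positive definite, $A_s=D^{-1/2}AD^{-1/2}$, and $0<\omega<2$. There is a polynomial $p$, independent of $A$ and $\omega$, with the following property. If $p(n)\,u\,\kappa(A_s)\le\omega(2-\omega)^{5/2}$, then SOR iterates satisfying (4.1) obey, for every initial vector,*

$$\limsup_{k\to\infty}\frac{\|r_k\|}{\|A\|\|\hat x_k\|}\le\frac{\mathcal O(u)}{\omega(2-\omega)}.$$

*Proof.* Relation (4.1) is invariant under the scaling. The entries of $A_s$ have modulus at most 1, so $|A_s|$ and the scaled $|M|$ have norm at most $2n/\omega$. The scaled iteration thus satisfies (2.2) with $t=0$ and $\varepsilon=\mathcal O(u)/\omega$.

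For the scaled splitting, $Q=(2/\omega-1)I$. Lemma 4.1 and $\|A_s\|\ge1$ give

$$K\le\frac{4n}{2-\omega},\qquad\|M^{-1}\|\,T\le\frac{4n\,\kappa(A_s)}{2-\omega}.$$

Hence $\varepsilon\Phi\le1/8$ for a suitable $p$. Theorems 2.1 and 2.2 now yield

$$\limsup_k\|D^{-1/2}r_k\|\le4nK\varepsilon\|D^{1/2}x\|,$$

and $\|D^{1/2}x\|\le2\|D^{1/2}\hat x_k\|$ for all large $k$. The claim follows from $\|D\|\le\|A\|$. ∎

For $\omega=1$ this is normwise backward stability of Gauss–Seidel. It needs neither Property A, as in [14], nor a well-conditioned eigenvector basis, as in [9].

To compare the sizes of the bounds, take $M=I$ and a Hermitian positive definite $A$ with $\|A\|=1$ and $\kappa(A)=10^{12}$. Formula (1.2) requires $\tau<10^{-12}$ and gives $\Lambda_0\ge10^{12}$. For $\tau=0.05$ we have $K\le2$, $P\le10/3$, and $\ln S<32$. Theorem 3.2(a) then gives $\Lambda<29$ in every dimension.

### 4.2. Two-step methods

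In the two-step residual-updating model [3, (3.12)–(3.14)], the correction is

$$\hat z_k=(M_2+\Delta M_2)^{-1}(B+\Delta B)(M_1+\Delta M_1)^{-1}\hat r_k,\qquad B=M_1+M_2-A.$$

Here the perturbations may depend on $k$, and $\|\Delta M_i\|\le\tau_i\|M_i\|$ for $i=1,2$. Convergence of the exact method forces $B$ to be nonsingular. Put $V=M_1B^{-1}$ and $M=VM_2$, and assume $\|V\Delta B\,M_1^{-1}\|\le t_B<1$. Then $\hat r_k=U_kM\hat z_k$, where

$$U_k=(I+\Delta M_1M_1^{-1})\,(I+V\Delta B\,M_1^{-1})^{-1}\,(I+V\Delta M_2M_2^{-1}V^{-1}).$$

It follows that

$$\|U_k-I\|\le t:=\frac{(1+\tau_1\kappa(M_1))\,(1+\tau_2\kappa(V)\kappa(M_2))}{1-t_B}-1.$$

If $t<1$, then (2.2) holds with this $t$ and with $\varepsilon=\mathcal O(u)(\|A\|+\|M\|)$. Theorems 2.1, 2.2, and 3.2 therefore apply, under their stated hypotheses, to the induced splitting.

## 5. Concluding remarks

The contraction factor in the normwise residual bound of [3] can be replaced by the Ritt constant of the iteration matrix. For $t\le1/(4nK+2)$, this constant governs the worst-case amplification for every convergent splitting, through $K-1\le\Lambda\le4nK$. For all $t<1/K$, the root-mean-square residual has a bound free of the convergence rate. Individual residuals can be larger, and for normal iteration matrices their exact worst-case growth is given by (1.4).

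The results are normwise and concern the limiting behavior, so they do not sharpen the componentwise theorems of [3]. For nonnormal iteration matrices we have not determined the exact exponent. The lower bound allows any inner solution that meets the tolerance, and we do not know whether a particular inner solver, such as conjugate gradients, can attain it.
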